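\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Sharp almost sure rates for point process intensity estimation
on convex windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

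\begin{abstract}
The Poisson composite likelihood estimator of a possibly misspecified
log-linear intensity is studied when the observation window, the time span or
both may grow. Let $\tau$ be the window volume times the time span, and let
$\nu$ be the smallest eigenvalue of the sensitivity matrix. In dimension
$d\ge2$ we prove strong consistency, simultaneously over convex windows within
polynomial distance of the origin, as soon as
$\nu/\tau^{(d-1)/(d+1)}\to\infty$. This threshold is sharp, and above it we
find the exact order of the worst-case almost sure error. For $\nu$
proportional to $\tau$ the order is $(\log\tau/\tau)^{1/2}$ if $d=2$,
$\tau^{-1/2}(\log\tau)^{3/4}$ if $d=3$, and $\tau^{-2/(d+1)}$ if $d\ge4$. The
results cover Poisson, cluster, determinantal and log Gaussian Cox processes.
Asymptotic normality extends to windows estimated from the data in the plane,
but not in higher dimensions. We also identify the smallest order of penalty
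that makes an information criterion strongly consistent on all these windows.
\end{abstract}

\section{Introduction}

A log-linear model for the intensity of a spatial point process is commonly
fitted by maximizing the Poisson likelihood, whether or not the process is
Poisson. Large sample theory for this estimator was developed for growing
windows by \citet{RC94} and \citet{WG09}, and for growing intensity by
\citet{W07}. \citet[Theorem~1]{CCW20}, henceforth CCW, combine the two regimes
and allow a misspecified model. They take convex windows $W_n\subset\R^d$ and
time spans $\theta_n$ with $\tau_n=\theta_n|W_n|\to\infty$, and state strong
consistency, a root-$\tau_n$ rate in probability and asymptotic normality.

That theorem gives no almost sure rate, and it takes the strong law for the
score as a hypothesis. Its information condition asks the smallest eigenvalue
$\nu_n$ of the sensitivity matrix to be of order $\tau_n$. The windows must also
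be fixed in advance, although in practice they may be estimated from the points
\citep{RR77} or chosen after looking at them. Later work in this framework lets
the number of covariates grow \citep{CCL23}, but concerns deterministic windows
and convergence in probability or in distribution. In regression, $\nu_n\to\infty$
is the classical condition for strong consistency \citep{LRW79,CHY99}, and
iterated logarithm rates are known \citep{YSZ19}. Those results concern samples
that grow by appending observations, whereas the windows $W_n$ need not be
nested.

In this paper we determine how much information strong consistency requires on
convex windows, and the rate at which it holds. The condition is
$\nu_n/\tau_n^{(d-1)/(d+1)}\to\infty$. We prove the strong law for the score
from a moment condition that is checked for the usual model classes. Our bounds
hold for all windows at once, so the window may depend on the data. They are
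attained in every dimension $d\ge2$ and at every level of information from the
threshold up to $\tau_n$.

For a model with only an intercept, the score is the discrepancy of the point
pattern on a convex set, and for independent points much is known about it.
Planar convex sets form a Donsker class \citep{B78}. For $d\ge4$ the exponent
$(d-1)/(d+1)$ appears in \citet{Sch75} and \citet{St77}, and \citet{KDR19} give
an upper bound without logarithms. For $d=3$ the bounds known to us do not
match: \citet{D82} obtains a lower bound with a factor close to
$(\log\tau)^{1/2}$, and the entropy integral gives an upper bound with a factor
$\log\tau$. We show that the correct power is $3/4$. This exponent is familiar
from planar matching \citep{Sh86,LS89}. We borrow from that literature the
multiscale construction for the lower bound, and from \citet{T94} the idea of
combining square summable approximation errors with H\"older's inequality. Our
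main technical contribution is to prove such square summability for arbitrary
convex bodies in $\R^3$, whose curvature is only a measure
(Lemma~\ref{lem:geom}).

Section~\ref{sec:setting} describes the sampling scheme. The main theorem is
stated in Section~\ref{sec:est} and shown to be sharp in
Section~\ref{sec:sharp}. Section~\ref{sec:ic} turns to information criteria and
Section~\ref{sec:disc} to open questions. All proofs are collected in
Appendices~\ref{app:main}--\ref{app:max}.

\section{Point processes and observation designs}\label{sec:setting}

Throughout, $d\ge2$ and
\[
\kappa=\frac{d-1}{d+1}.
\]
An almost sure statement needs the observed patterns to be defined jointly. We
therefore start from a point process $\bY$ on $\R^d\times[0,\infty)$ with
intensity function $\lambda$, where $(u,t)$ is an event at location $u$ and time
$t$. For a bounded measurable $f$ with bounded support we write
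\[
\xi(f)=\sum_{(u,t)\in\bY}f(u,t)-\int f\lambda .
\]
Integrals with no measure indicated are with respect to Lebesgue measure, and a
function of $u$ is also regarded as a function of $(u,t)$.

A \emph{design} is a set $D=W\times[0,\theta]$, where the window $W\subset\R^d$
is convex and compact. Its size is $\tau_D=|D|=\theta|W|$. The data are the
locations of the points of $\bY\cap D$. A sequence of designs with fixed $W$
gives infill asymptotics, and one with fixed $\theta$ gives increasing domain
asymptotics. No nesting is assumed.

The letters $c$ and $C$ denote positive non-random constants that may change
from line to line and do not depend on the design. We write $a\asymp b$ if
$ca\le b\le Ca$, and $B(R)$ for the closed ball of radius $R$ about the origin.

\section{Estimation of the intensity function on convex windows}\label{sec:est}

\subsection{The Poisson likelihood and the least false parameter}

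Let $\bz:\R^d\to\R^p$ be a vector of covariates, with $p$ fixed. The Poisson log
likelihood for the model $\theta\exp\{\bb^\top\bz(u)\}$ and its sensitivity
matrix are
\[
\ell_D(\bb)=\sum_{(u,t)\in\bY\cap D}\bb^\top\bz(u)-\int_D\exp(\bb^\top\bz),
\qquad
\bS_D(\bb)=\int_D\bz\bz^\top\exp(\bb^\top\bz).
\]
The estimator $\hat\bb_D$ maximizes $\ell_D$. If there is no unique maximizer,
its error is taken to be infinite. The model need not contain $\lambda$, and the
target is the least false parameter $\bb_D^*$, which maximizes $\EE\ell_D$. The
gradient of $\ell_D$ at $\bb_D^*$ is then the score
\[
\be_D=\xi(\bz\one_D).
\]
We put $\bSig_D=\Var\,\be_D$ and $\bS_D=\bS_D(\bb_D^*)$, and we denote the
smallest eigenvalue of $\bS_D$ by $\nu_D$. Along a sequence $D_n$ the subscript
$D_n$ is shortened to $n$.

\subsection{Conditions and asymptotic results}

Let $\cD$ be a deterministic, possibly uncountable, collection of designs. We
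impose the following conditions, for some constant $K\ge1$.

\begin{enumerate}
\item[{[A1]}] The function $\bz$ is measurable and $\|\bz\|\le K$. For every
$D\in\cD$, $\bb_D^*$ exists and $\|\bb_D^*\|\le K$.
\item[{[A2]}] Every $D\in\cD$ satisfies $\tau_D\ge2$ and
$D\subset B(\tau_D^K)\subset\R^{d+1}$.
\item[{[A3]}] The process $\bY$ is a superposition of possibly dependent point
processes $\bY_k$, $k\ge0$, with centred sums $\xi_k$. With $b_k=K2^k$, there
are numbers $m_k\ge0$, with $m_k=\mathcal O(2^{-\alpha k})$ for every
$\alpha>0$, such that $\bY_k$ has intensity at most $b_km_k$ and
\[
\log\EE\exp\{\xi_k(f)/b_k\}\le m_k\int f^2
\]
for all measurable $f$ with bounded support and $|f|\le1$.
\end{enumerate}

For $\tau\ge2$ and $\nu\ge\tau^\kappa$ define
\begin{equation}\label{eq:rate}
r(\tau,\nu)=
\begin{cases}
(\tau/\nu^3)^{1/4}+(\nu^{-1}\log\tau)^{1/2}, & d=2,\\[3pt]
\tau^{1/2}\nu^{-1}\{2+\log(\nu/\tau^{1/2})\}^{3/4}, & d=3,\\[3pt]
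\tau^{\kappa}\nu^{-1}, & d\ge4.
\end{cases}
\end{equation}
This function is bounded. As $\tau\to\infty$, it tends to zero exactly when
$\nu/\tau^\kappa\to\infty$. The following theorem is proved in
Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume A1--A3.

\noindent(i) There is a constant $C$ with the following property. Almost surely,
there is a $\tau_0$ such that, for all $D\in\cD$ with $\tau_D\ge\tau_0$ and
$\nu_D\ge C\tau_D^\kappa$, the estimator exists and
\[
\|\hat\bb_D-\bb_D^*\|\le C\,r(\tau_D,\nu_D),\qquad
\|\hat\bb_D-\bb_D^*-\bS_D^{-1}\be_D\|\le C\,r(\tau_D,\nu_D)^2 .
\]
In particular, almost surely, $\hat\bb_n-\bb_n^*\to0$ along every sequence in
$\cD$ for which $\tau_n\to\infty$ and $\nu_n/\tau_n^\kappa\to\infty$, including
sequences that depend on the data.

\noindent(ii) Let $D_n\in\cD$ be deterministic with $\nu_n\to\infty$. Then
\begin{equation}\label{eq:lin}
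\bS_n^{1/2}(\hat\bb_n-\bb_n^*)=\bS_n^{-1/2}\be_n+o_\PP(1)=\mathcal O_\PP(1).
\end{equation}
If also $\bSig_n\ge c\bS_n$ and $\bSig_n^{-1/2}\be_n\to N(0,\mathbf I_p)$ in
distribution, then
\begin{equation}\label{eq:clt}
\bSig_n^{-1/2}\bS_n(\hat\bb_n-\bb_n^*)\to N(0,\mathbf I_p)
\quad\text{in distribution.}
\end{equation}

\noindent(iii) In (ii), suppose that $d=2$ and $\nu_n/\tau_n^{2/3}\to\infty$.
Let $\tilde D_n\in\cD$ be random designs, depending on the data in any
measurable way, with $|\tilde D_n\triangle D_n|=o_\PP(\nu_n^2/\tau_n)$. Then both
statements of (ii) remain true with $\hat\bb_{\tilde D_n}-\bb^*_{\tilde D_n}$ in
place of $\hat\bb_n-\bb_n^*$.
\end{theorem}

We now compare these conditions with conditions C1--C7 of CCW. Condition A1 is
their C1--C2 without continuity. Their strong law C4 becomes a conclusion, see
\eqref{eq:slln}, and their variance bound C6 follows from A3. Their C5 serves to
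give $\nu_n\ge c\tau_n$ and $\bSig_n\ge c\tau_n\mathbf I_p$. In that regime,
part (i) yields the three rates quoted in the abstract, and part (iii) only asks
that $|\tilde D_n\triangle D_n|/\tau_n\to0$ in probability. The central limit
theorem for the score in (ii) is their C7. Part (ii) is a routine localization
argument, and the new content lies in (i) and (iii).

Conditions A2 and A3 are the price of proving the strong law. If instead C4, C6
and C7 are assumed for an arbitrary sequence of patterns, together with the two
lower bounds just mentioned, then the deterministic Lemma~\ref{lem:local} alone
gives the three limit statements of CCW.

Condition A2 holds for large $n$ whenever $\tau_n\to\infty$,
$\liminf\theta_n>0$ and all $W_n$ contain a fixed ball, because convexity then
gives $\operatorname{diam}W_n\le C|W_n|$. Some restriction on location is
unavoidable, since a homogeneous Poisson process leaves arbitrarily large balls
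empty.

Often A3 holds with $\bY_0=\bY$ and the other layers empty, and it is then a
Bernstein condition. The layers accommodate Cox processes whose counts have no
exponential moments.

\begin{example}\label{ex}
Condition A3 holds for the following processes when the intensity is bounded:
\begin{itemize}
\item Poisson processes, and determinantal processes with Hermitian kernel;
\item Poisson cluster processes whose clusters are Poisson processes of
uniformly bounded mean size. Letting offspring inherit the time of their parent
gives Example~1 of CCW;
\item Cox processes driven by $\rho\exp(G)$, where $\rho$ is bounded and $G$ is
a centred stationary Gaussian field whose covariance function $c_G$ is
continuous and satisfies $\int\sup_{\|v-u\|\le1}|c_G(v)|\dd u<\infty$.
\end{itemize}
A purely spatial process of any of these types is covered by placing an
independent copy in each unit time interval, with independent uniform time
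marks. Taking $\theta=1$ recovers the spatial process. These claims are checked
in Appendix~\ref{app:ex}.
\end{example}

\section{Sharpness of the threshold and of the rates}\label{sec:sharp}

Call a sequence of designs \emph{regular} if it is deterministic and satisfies
A2, if $\theta_n=1$ and $|W_n|$ is non-decreasing, and if every bounded set lies
in $W_n$ for all large $n$. The next result is proved in
Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
(i) Let $\phi$ be non-decreasing, with $\phi(\tau)/\tau$ non-increasing and
$\tau^\kappa\le\phi(\tau)\le\tau$ for $\tau\ge2$. Let $\bY$ be a unit rate
Poisson process. There are a bounded continuous covariate $g$ and a regular
sequence of designs such that the correctly specified model $\bz=(1,g)^\top$ has
$\nu_n\asymp\phi(\tau_n)$ and
\[
\limsup_{n\to\infty}\frac{\|\hat\bb_n-\bb_n^*\|}{r\{\tau_n,\phi(\tau_n)\}}>0
\quad\text{almost surely.}
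\]
In particular, strong consistency can fail when $\nu_n\asymp\tau_n^\kappa$.

\noindent(ii) Let $\bY$ be any Poisson process with intensity bounded away from
zero and infinity. There is a regular sequence of designs such that every model
with an intercept that satisfies A1 has
$\limsup_n\|\hat\bb_n-\bb_n^*\|/r(\tau_n,\tau_n)>0$ almost surely.

\noindent(iii) Let $d\ge3$, $\bz=1$ and $\theta_n=n$, and let $\bY$ be a unit
rate Poisson process. There are random convex windows, converging in Hausdorff
distance to a fixed convex body, on which $\sqrt n$ times the absolute
estimation error tends to infinity in probability.
\end{theorem}

Part (ii) shows that the rates for $\nu_n\asymp\tau_n$ are not caused by an
unusual covariate. Part (iii) shows that Theorem~\ref{thm:main}(iii) is
specific to the plane.

The example in (i) with $\phi(\tau)=\tau^\kappa$ is weakly consistent by
\eqref{eq:lin}, and it satisfies C1--C4 of CCW. The strong consistency part of
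their theorem, which in the cited version is stated under C1--C4 alone,
therefore needs a lower bound on $\nu_n$. Its proof applies the mean value
theorem to a vector valued integral, which is not valid in general.

\section{Penalties for information criteria}\label{sec:ic}

Suppose that $z_1=1$ and $\lambda=\exp(\bb^{0\top}\bz)$. For each
$I\subset\{1,\dots,p\}$ containing $1$, and a possibly random penalty $\pi_D$,
let
\[
\mathrm{IC}_D(I)=-2\sup\{\ell_D(\bb):\beta_j=0\text{ for }j\notin I\}+|I|\pi_D .
\]
The smallest correct model is $I_0=\{1\}\cup\{j:\beta_j^0\ne0\}$. Put
$q(\tau)=\tau\,r(\tau,\tau)^2$. This is of order $\log\tau$ for $d=2$,
$(\log\tau)^{3/2}$ for $d=3$ and $\tau^{(d-3)/(d+1)}$ for $d\ge4$. The proof of
the next result is in Appendix~\ref{app:ic}.

\begin{proposition}\label{prop:ic}
Assume A1--A3 and $\nu_D\ge c\tau_D$ on $\cD$. There is a $C$ such that, almost
surely, $I_0$ is the unique minimizer of $\mathrm{IC}_D$ for all $D\in\cD$ with
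$\tau_D$ large enough and $Cq(\tau_D)\le\pi_D\le\tau_D/C$. Conversely, in the
example of Theorem~\ref{thm:sharp}(i) with $\phi(\tau)=\tau$, any penalty with
$\pi_n/q(\tau_n)\to0$ almost surely selects the superfluous covariate infinitely
often, with probability one.
\end{proposition}

The Bayesian criterion of CCW uses the logarithm of the number of points, which
is asymptotic to $\log\tau_D$. It has the critical order in the plane. For
$d\ge3$ it is too small to ensure strongly consistent selection along all regular
sequences.

\section{Discussion}\label{sec:disc}

The threshold $\tau^\kappa$ has a geometric meaning. It is the order of the
number of disjoint caps, each containing about one point, that can be cut from a
round window. Each cap can be kept or removed without losing convexity. A
covariate whose information sits in these caps can therefore have its estimated
effect changed by the choice of window.

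Our lower bounds use sequences that contain many windows of comparable size, or
a data-dependent choice among such windows. A nested or rapidly growing
deterministic sequence may converge faster. We have determined orders of
magnitude but not constants, and in the plane the constant matters for the
Bayesian criterion. Condition A3 also excludes long range dependence, for which
the threshold remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $N,V>0$ define
\[
\Psi(N,V)=
\begin{cases}
N^{1/3}+(NV)^{1/4}, & d=2,\\
N^{1/2}\{2+\log^+(V/N^{1/2})\}^{3/4}, & d=3,\\
N^\kappa, & d\ge4 .
\end{cases}
\]
Then
\begin{equation}\label{eq:psi}
\Psi(\tau,v)+(v\log\tau)^{1/2}\asymp v\,r(\tau,v)
\qquad\text{for }\tau^\kappa\le v\le C\tau .
\end{equation}
For $d=3$ this is seen by treating $v\le\tau^{3/4}$ and $v>\tau^{3/4}$
separately.

Call a design \emph{standard} if $B(1/2)\subset W\subset B(2d)$ and
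$\theta\le1$. All standard designs lie in $\Omega=B(2d)\times[0,1]$. A
\emph{chart} is a map $\mathcal A(u,t)=(Lu+a,\theta_0t)$ with $L$ invertible and
$\theta_0>0$. The probabilistic input is the following inequality, proved in
Appendix~\ref{app:max}.

\begin{proposition}\label{prop:max}
Assume A3. Fix a chart $\mathcal A$ with Jacobian $J\ge2$, a Borel set
$D_0\subset\mathcal A(\Omega)$, a measurable $g$ with $|g|\le1$, and numbers
$v>0$, $x\ge1$ and $\alpha>0$. Outside an event of probability at most
$\exp(-x)+C_\alpha J^{-\alpha}$,
\[
|\xi\{g(\one_D-\one_{D_0})\}|\le C\{\Psi(J,v)+(vx)^{1/2}+xJ^{1/4}\}
\]
for every $D$ such that $\mathcal A^{-1}D$ is standard and
$\int_{D\triangle D_0}g^2\le v$. The constant $C$ depends only on $d$ and the
constants in A3, and $C_\alpha$ depends also on $\alpha$.
\end{proposition}

The deterministic input is a localization lemma of a familiar type, compare
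\citet{Ba10}.

\begin{lemma}\label{lem:local}
Let $\|\bz\|\le K$, $\mathbf y\in\R^p$ and
$F(\bb)=\bb^\top\mathbf y-\int_D\exp(\bb^\top\bz)$. Let $\be$ and $-\bS$ be the
gradient and the Hessian of $F$ at a point $\bb_0$, and let $\nu>0$ be the
smallest eigenvalue of $\bS$. Put $s=\|\bS^{-1/2}\be\|$. If
$\eta=3Ks\nu^{-1/2}\le1$, then $F$ has a unique maximizer $\bb_0+\bd$, and
\[
\|\bS^{1/2}\bd\|\le3s,\qquad\|\bS^{1/2}\bd-\bS^{-1/2}\be\|\le2\eta s .
\]
\end{lemma}

\begin{proof}
On the ellipsoid $\|\bS^{1/2}\bd\|\le3s$ we have $|\bz^\top\bd|\le\eta$. Hence
$\mathbf B(\bd)=\int_0^1\bS_D(\bb_0+t\bd)\dd t$ lies between $\exp(-\eta)\bS$
and $\exp(\eta)\bS$. The continuous map $\bd\mapsto\mathbf B(\bd)^{-1}\be$ thus
sends the ellipsoid into itself, and has a fixed point by Brouwer's theorem.
There the gradient $\be-\mathbf B(\bd)\bd$ of the strictly concave function $F$
vanishes. Finally,
$\|\bS^{1/2}\mathbf B(\bd)^{-1}\bS^{1/2}-\mathbf I_p\|\le\exp(\eta)-1\le2\eta$.
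\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $i$ be large and consider the designs $D\in\cD$ with
$2^{i-1}\le\tau_D<2^i$. By A2, both $\theta$ and $|W|$ lie in
$[2^{-Ci},2^{Ci}]$. By John's theorem there are $L$ and $a$ with
$B(1)\subset L^{-1}(W-a)\subset B(d)$. We have $\|L\|,\|a\|\le2^{Ki}$ and
$|\det L|\asymp|W|$, so that $\|L^{-1}\|\le2^{Ci}$.

Round the entries of $L$ and $a$ to multiples of $2^{-C'i}$, with $C'$ large,
and round $\theta$ up to an integer power of two. This produces a chart
$\mathcal A$ with $J\asymp2^i$ for which $\mathcal A^{-1}D$ is standard. At most
$2^{Ci}$ charts arise in this way.

Let $H_i$ be a $2^{-i}$-net of the unit sphere of $\R^p$ that contains the
coordinate vectors and has at most $2^{Ci}$ elements. Apply
Proposition~\ref{prop:max} with $D_0=\emptyset$ to each of these charts, each
$g=h^\top\bz/K$ with $h\in H_i$, and each $v\in\{1,2,4,\dots,2^i\}$. Take
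$x=C''i$, with $C''$ and $\alpha$ so large that the total exceptional
probability is summable in $i$. The term $xJ^{1/4}$ is $o(\tau_D^\kappa)$,
because $\kappa\ge1/3$. Also $\int_D(h^\top\bz)^2\asymp h^\top\bS_Dh$ by A1. The
Borel--Cantelli lemma and \eqref{eq:psi} now show that, almost surely, for all
large $i$, all these $D$ and all $h\in H_i$,
\begin{equation}\label{eq:score}
|h^\top\be_D|\le C\,v_h\,r(\tau_D,v_h),\qquad
v_h=\max(\tau_D^\kappa,\,h^\top\bS_Dh).
\end{equation}
The coordinate vectors give
\begin{equation}\label{eq:slln}
\tau_D^{-1}\|\be_D\|\le C\,r(\tau_D,\tau_D).
\end{equation}
Replacing a unit vector $h$ by its nearest point of $H_i$ therefore changes both
$h^\top\be_D$ and $v_h$ by at most $C$. So \eqref{eq:score} holds for all unit
vectors.

Suppose that $\nu_D\ge\tau_D^\kappa$. The function $v\mapsto v^{1/2}r(\tau,v)$
is non-increasing. Applying \eqref{eq:score} to the eigenvectors of $\bS_D$, we
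obtain
\[
\|\bS_D^{-1/2}\be_D\|\le C\nu_D^{1/2}\,r(\tau_D,\nu_D).
\]
In Lemma~\ref{lem:local} with $F=\ell_D$ and $\bb_0=\bb_D^*$ we thus have
$\eta\le Cr(\tau_D,\nu_D)$. This is at most one when $\tau_D$ and
$\nu_D/\tau_D^\kappa$ are large enough. Dividing the two bounds of the lemma by
$\nu_D^{1/2}$ proves (i).

(ii) Expanding the inequality in A3 near $f=0$ gives
$\Var\,\xi_k(f)\le2b_k^2m_k\int f^2$. By Minkowski's inequality,
$\Var\,\xi(f)\le C\int f^2$. Hence $\EE\|\bS_n^{-1/2}\be_n\|^2\le C$, and
Lemma~\ref{lem:local} applies with $\eta=o_\PP(1)$. This gives \eqref{eq:lin}.
Multiplying by the bounded matrices $\bSig_n^{-1/2}\bS_n^{1/2}$ gives
\eqref{eq:clt}.

(iii) Choose deterministic $v_n=o(\nu_n^2/\tau_n)$ such that
$|\tilde D_n\triangle D_n|\le v_n$ with probability tending to one, and work on
this event. Since $\nu_n\le C\tau_n$, we have $v_n=o(\nu_n)$ and
$v_n=o(\tau_n)$. It follows that $\tilde\theta_n/\theta_n\to1$ and
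$|\tilde W_n\triangle W_n|/|W_n|\to0$.

Take the chart given by John's theorem for $W_n$, with $\theta_0=2\theta_n$. In
this chart $\tilde D_n$ is standard for large $n$. Indeed, a convex set that
misses a point of $B(1/2)$ misses a fixed volume of $B(1)$. A convex set that
contains $B(1/2)$ and a point outside $B(2d)$ has a fixed volume outside $B(d)$.
Proposition~\ref{prop:max}, applied to each coordinate of $\bz/K$ with
$D_0=D_n$, gives
\begin{equation}\label{eq:equi}
\|\be_{\tilde D_n}-\be_n\|
=\mathcal O_\PP\{\tau_n^{1/3}+(\tau_nv_n)^{1/4}+v_n^{1/2}\}=o_\PP(\nu_n^{1/2}).
\end{equation}

The intensity $\lambda$ is bounded by A3. At the point $\bb_n^*$, the function
$\bb\mapsto\int_{\tilde D_n}\{\lambda\bb^\top\bz-\exp(\bb^\top\bz)\}$ therefore
has gradient $\mathcal O(v_n)$ and Hessian $-\bS_n+\mathcal O(v_n)$.
Lemma~\ref{lem:local} shows that
$\|\bb^*_{\tilde D_n}-\bb_n^*\|=\mathcal O(v_n/\nu_n)\to0$. Consequently
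$\bS_n^{-1/2}\bS_{\tilde D_n}\bS_n^{-1/2}\to\mathbf I_p$. Using this and
\eqref{eq:equi}, apply Lemma~\ref{lem:local} to $\ell_{\tilde D_n}$ at
$\bb^*_{\tilde D_n}$. We get
$\bS_n^{1/2}(\hat\bb_{\tilde D_n}-\bb^*_{\tilde D_n})
=\bS_n^{-1/2}\be_n+o_\PP(1)$, and conclude as in (ii).
\end{proof}

\section{Condition A3 for the processes in Example~\ref{ex}}\label{app:ex}

We use $e^y-1-y\le y^2$ and $|e^y-1|\le2|y|$ for $|y|\le1$. Let $|f|\le1$.

For a Poisson process, $\log\EE\exp\xi(f)=\int(e^f-1-f)\lambda\le C\int f^2$.
For a determinantal process with Hermitian kernel operator $\mathcal K$, the
equality becomes an upper bound, because
\[
\EE\exp\Big(\sum f\Big)=\det\{I+\mathcal K^{1/2}(e^f-1)\mathcal K^{1/2}\}
\le\exp\int(e^f-1)\lambda .
\]

For a cluster process, let $\Pi$ be the intensity measure of the parents and
$\mu_y$ that of the offspring of $y$. Put $a_y=\int(e^f-1)\dd\mu_y$. The masses
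of the $\mu_y$ are bounded, so $|a_y|\le C$ and $a_y^2\le C\int f^2\dd\mu_y$.
Hence
\[
\log\EE\exp\xi(f)=\int\Big(e^{a_y}-1-\int f\dd\mu_y\Big)\Pi(\mathrm dy)
\le C\int f^2\lambda .
\]

For the Cox process, let $\varphi_0(y)=\min(e^y,1)$ and
$\varphi_k(y)=\min(e^y,2^k)-\min(e^y,2^{k-1})$ for $k\ge1$. Let $\bY_k$ be
driven by $\rho\varphi_k(G)$, with intensity $\lambda_k$. Put
$\bar\varphi_k=\varphi_k-\EE\varphi_k\{G(0)\}$ and $g=\rho(e^{f/b_k}-1)$.
Conditioning on $G$ gives
\[
\log\EE\exp\{\xi_k(f)/b_k\}
\le b_k^{-2}\int f^2\lambda_k+\log\EE\exp\int g\,\bar\varphi_k(G).
\]
We use the following inequality of \citet[Theorem~1]{CDP15}. If a centred
Gaussian vector $(G_i)$ has common variance $\sigma^2$ and covariance matrix at
most $P\sigma^2\mathbf I$, then
$\EE\prod_iF_i(G_i)\le\prod_i\{\EE F_i(G_i)^P\}^{1/P}$ for all measurable
$F_i\ge0$.

On a fine cubic grid with cell volume $\epsilon$, the row sums of the covariance
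matrix show that we may take $P=P_0/\epsilon$, with $P_0$ fixed. Take
$F_i=\exp(\epsilon g_i\bar\varphi_k)$, where $g_i$ is the average of $g$ over
the $i$th cell. For $K$ large we have $P_0|g_i\bar\varphi_k|\le1$. Letting
$\epsilon\to0$, bounded convergence gives
\[
\log\EE\exp\int g\,\bar\varphi_k(G)\le P_0\,\EE\varphi_k\{G(0)\}^2\int g^2 .
\]
Since $\varphi_k\le2^k$, A3 holds with $m_k=C\,\PP[\varphi_k\{G(0)\}>0]$, which
is at most $C\exp(-ck^2)$.

Finally, give a spatial layer independent uniform marks in $[0,1]$. Integrating
out the marks replaces $f/b_k$ by $\tilde f=\log\int_0^1\exp(f/b_k)\dd t$. This
function satisfies
\[
|\tilde f|\le b_k^{-1},\qquad
0\le\tilde f-b_k^{-1}\int_0^1f\dd t\le b_k^{-2}\int_0^1f^2\dd t,\qquad
\tilde f^2\le4b_k^{-2}\int_0^1f^2\dd t .
\]
So the inequality in A3 is preserved with $5m_k$ in place of $m_k$. Both of its
sides add over independent copies in disjoint time intervals.

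\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In this appendix $\xi$ refers to the spatial Poisson process of observed
locations. For a smooth $w\ge0$ on $\R^{d-1}$ let
\[
\Gamma_w=\{(y,s):y\in[-1,1]^{d-1},\ -1\le s\le d+1-\|y\|^2+w(y)\}.
\]
This set contains $[-1,1]^d$. It is convex if $\|\nabla^2w\|\le2$, where we use
the Frobenius norm.

\begin{lemma}\label{lem:lower}
Consider Poisson processes on $\R^d$ with intensity between $N/K$ and $KN$. Let
$N\to\infty$ and $N^\kappa\le V\le N$, with $N/V\to\infty$ if $d=2$. There are
finite deterministic sets $\mathcal W$ of smooth functions supported in
$[0,1]^{d-1}$, containing the zero function and satisfying $0\le w\le V/N$ and
$\|\nabla^2w\|\le2$, such that
\[
\PP\Big\{\max_{w\in\mathcal W}\xi(\one_{\Gamma_w\setminus\Gamma_0})
\ge c\,\Psi(N,V)\Big\}\to1 .
\]
\end{lemma}

\begin{proof}
Replace $V$ by $\min(V,N^{3/4})$ if $d=3$, and by $N^\kappa$ if $d\ge4$. This
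changes $\Psi$ by at most a constant factor, and now $N/V\to\infty$ in all
cases.

Let $M\ge2$ be an integer, to be fixed later. Until then no constant depends on
$M$. Put $L=1$ if $d\ne3$. If $d=3$, let $L$ be the largest integer with
$M^{8(L-1)}\le V^2/N$. For a small constant $\delta_0$ and $1\le j\le L$, set
\[
\delta=\delta_0L^{-1/2},\qquad
h_j=\frac{M^{1-j}}{\lceil(N/V)^{1/2}\rceil},\qquad
P_j=h_j^{1-d},\qquad
\mu_j=N\delta h_j^{d+1}.
\]
Then $\mu_j\ge2^{-d-1}\delta_0$. For $L=1$ this follows from $V\ge N^\kappa$.
For $d=3$ it follows from $16Nh_j^4\ge M^{4(L-1)}\ge L^{1/2}$.

At level $j$, divide $[0,1]^{d-1}$ into $P_j$ cubes of side $h_j$. Fix a
non-zero smooth function $\omega$ with values in $[0,1]$ and support in
$(0,1)^{d-1}$. To a level $j$ cube $Q$ with lower corner $y_Q$ attach the bump
$\omega_Q(y)=\delta h_j^2\,\omega\{(y-y_Q)/h_j\}$.

Let $\mathcal W_0=\{0\}$. Given $w\in\mathcal W_{j-1}$, call a level $j$ cube
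\emph{free} if $\|\nabla^2w\|\le1$ on it. Let $\mathcal W_j$ consist of all sums
of such a $w$ and the bumps of any set of its free cubes. Put
$\mathcal W=\mathcal W_L$. For small $\delta_0$, its elements satisfy the stated
bounds. Moreover,
\[
\log\#\mathcal W_{j-1}\le\sum_{i<j}P_i\le2P_j/M .
\]

We claim that at least half of the cubes are always free. For
$w\in\mathcal W_{j-1}$ write $\nabla^2w=\sum_{i<j}\mathbf H_i$, where
$\mathbf H_i$ comes from the bumps of level $i$. Each $\mathbf H_i$ is bounded
by $C\delta$, is Lipschitz with constant $C\delta/h_i$, and has mean zero on
every level $i$ cube. Hence
$|\int\langle\mathbf H_i,\mathbf H_l\rangle|\le C\delta^22^{-|i-l|}$, and so
\[
\int\|\nabla^2w\|^2\le C\delta^2L=C\delta_0^2 .
\]
The oscillation of $\nabla^2w$ on a level $j$ cube is at most $C\delta$. For
small $\delta_0$ we thus have $\|\nabla^2w\|\ge1/2$ throughout each cube that is
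not free. The claim follows from Chebyshev's inequality once $\delta_0$ is fixed
small enough.

For a fixed $w\in\mathcal W_{j-1}$, the regions
$\Gamma_{w+\omega_Q}\setminus\Gamma_w$ are disjoint. Their counts are
independent Poisson variables with means of order $\mu_j\ge c$. Each count
exceeds its mean by at least one standard deviation with probability at least
$c$. By Hoeffding's inequality there is a $c_1>0$ such that, with probability at
least $1-\exp(-c_1P_j)$, at least $cP_j$ free cubes have an excess of at least
$c\mu_j^{1/2}$.

Now fix $M\ge4/c_1$. The last property then holds for all $j$ and all
$w\in\mathcal W_{j-1}$ simultaneously, except with probability at most
$\sum_j\exp(-c_1P_j/2)$. This tends to zero because $P_1\to\infty$. Starting
from $w=0$, add the bumps of these cubes level by level. The excesses add up,
and their total is at least
\[
c\sum_{j=1}^LP_j\mu_j^{1/2}=c(N\delta)^{1/2}\sum_{j=1}^Lh_j^{(3-d)/2}.
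\]
This is of order $(NV)^{1/4}$ for $d=2$, $N^{1/2}L^{3/4}$ for $d=3$ and
$N^\kappa$ for $d\ge4$. In each case it is of order $\Psi(N,V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Here $\bb_n^*=0$. Take a sufficiently rapidly increasing sequence $N_k$, and
put $V_k=\phi(N_k)$. Stage $k$ supplies finitely many windows of volume of order
$N_k$, and a continuous function $g_k$. Each support is compact and lies beyond
all earlier windows and supports. We set $g=\sum_kg_k$ and list all windows in
order of volume. Writing $N,V$ for $N_k,V_k$, we shall check three properties.
\begin{enumerate}
\item[(a)] Every stage $k$ window has $\nu\asymp V$.
\item[(b)] On such a window, $\|\hat\bb\|\le1$ implies
$|\xi(g\one_W)|\le CV\|\hat\bb\|$.
\item[(c)] With probability tending to one, some stage $k$ window has
$|\xi(g\one_W)|\ge cVr(N,V)$.
\end{enumerate}
Events whose probabilities tend to one occur infinitely often almost surely.
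Since $r$ is bounded, (a)--(c) prove (i). For (b) we use the score equation
\begin{equation}\label{eq:se}
\xi(g\one_W)=\int_Wg\{\exp(\hat\bb^\top\bz)-1\}.
\end{equation}
After passing to a subsequence, one of the next two cases holds for all $k$.

\emph{Case 1: $d\ge3$, or $d=2$ and $N/V\ge(\log N)^2$.} Then
$Vr(N,V)\asymp\Psi(N,V)$. With $R=N^{1/d}$, use the windows $R\Gamma_w$,
$w\in\mathcal W$. The shell
\[
R\,\big\{(y,s):y\in[0,1]^{d-1},\ \big|s-(d+1-\|y\|^2)\big|\le V/N\big\}
\]
has volume $2V$. Let $g_k$ take values in $[0,1]$, equal one on the shell, and
vanish outside a small neighbourhood of it of volume at most $3V$. By the rapid
growth of $N_k$, $\int_Wg\le4V$. Within $W$, each of the sets $\{g=1\}$ and
$\{g=0\}$ has volume at least $V$. These facts give (a), and with \eqref{eq:se}
they give (b). Finally,
\[
\xi(g\one_{R\Gamma_w})-\xi(g\one_{R\Gamma_0})
=\xi(\one_{R\Gamma_w\setminus R\Gamma_0}),
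\]
so Lemma~\ref{lem:lower} gives (c) for one of these two windows.

\emph{Case 2: $d=2$ and $N/V<(\log N)^2$.} Then $Vr(N,V)\asymp(V\log N)^{1/2}$.
Put $R=N^{3/4}$. Use the rotations of $[-R,R]\times[-N^{1/4},N^{1/4}]$ through
$\lfloor N^{1/4}\rfloor$ equally spaced angles in $[0,\pi/4]$. For large $N$
these rectangles are disjoint outside $B(R/4)$.

Let $g_k(u)=(V/N)^{1/2}\chi(u/R)$. Here $\chi$ is continuous and odd,
$|\chi|\le1$, $\chi$ vanishes unless $1/4\le\|u\|\le1$, and $\chi(u)=1$ when
$1/2\le\|u\|\le3/4$ and $|\arg u|\le\pi/3$. Then $\int_Wg=0$ and
$\int_Wg^2\asymp V$, which gives (a). The right side of \eqref{eq:se} equals
$\exp(\hat\beta_1)\int_Wg\{\exp(\hat\beta_2g)-1\}$, which gives (b).

The variables $\xi(g_k\one_W)$ for the different rectangles are independent.
After standardization, each is within Kolmogorov distance $CN^{-1/2}$ of the
normal law, by the Berry--Esseen theorem for compound Poisson sums. Each thus
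exceeds $(\log N)^{1/2}/2$ standard deviations with probability at least
$N^{-1/7}$. With probability tending to one, at least one of them does so. The
earlier stages contribute a common term of order $\mathcal O_\PP(V^{1/2})$. This
gives (c).

(ii) Use the windows above with $V=N$. The intercept component of the score
equation gives $|\xi(\one_W)|\le CN\|\hat\bb-\bb^*\|$ whenever the error is at
most one. So it is enough to find, with probability tending to one, a stage $k$
window with $|\xi(\one_W)|\ge cNr(N,N)$.

For $d\ge3$ this follows from Lemma~\ref{lem:lower}. For $d=2$, select the
rectangle that maximizes $\xi(\one_{W\setminus B(R/4)})$. The argument of Case~2
shows that this maximum is at least $c(N\log N)^{1/2}$ with probability tending
to one. The selection is independent of the points in $B(R/4)$, so these
contribute $\mathcal O_\PP(N^{1/2})$.

(iii) Apply Lemma~\ref{lem:lower} with $N=n$ and $V=\max(n^{3/4},n^\kappa)$, and
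take the window $\Gamma_w$ that attains the maximum. It converges to $\Gamma_0$
because $V/N\to0$. We have $\xi(\one_{\Gamma_0})=\mathcal O_\PP(n^{1/2})$ and
$\Psi(n,V)/n^{1/2}\to\infty$. The claim follows from
$\hat\beta=\log\{1+\xi(\one_{\Gamma_w})/(n|\Gamma_w|)\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ic}}\label{app:ic}

\begin{proof}
Here $\bb_D^*=\bb^0$. By concavity, Theorem~\ref{thm:main}(i) and
\eqref{eq:slln},
\[
\ell_D(\hat\bb_D)-\ell_D(\bb^0)\le(\hat\bb_D-\bb^0)^\top\be_D\le Cq(\tau_D).
\]
The lower bound on $\pi_D$ therefore excludes every $I$ that strictly contains
$I_0$.

If $I$ does not contain $I_0$, all its parameters are at distance at least some
fixed $\epsilon>0$ from $\bb^0$. On the sphere $\|\bb-\bb^0\|=\epsilon$ we have
\[
\ell_D(\bb)-\ell_D(\bb^0)\le\epsilon\|\be_D\|-c\tau_D\le-c\tau_D/2
\]
for large $\tau_D$. By concavity the last bound also holds outside the sphere.
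The upper bound on $\pi_D$ excludes these $I$.

For the converse, let $\bar g$ be the average of $g$ over $W$, and put
$T=\xi\{(g-\bar g)\one_W\}$. With probability tending to one, some stage $k$
window has $|T|\ge cNr(N,N)$. For $d=2$ this is property (c) above, since
$\bar g=0$. For $d\ge3$, take the maximizer $w$ in Lemma~\ref{lem:lower}. Then
$\bar g\le1-c$ and
\[
T=(1-\bar g)\,\xi(\one_{R\Gamma_w\setminus R\Gamma_0})+\mathcal O_\PP(N^{1/2}),
\]
and $N^{1/2}=o\{\Psi(N,N)\}$.

The fitted constant intensity tends to one by \eqref{eq:slln}. Adding
$t(g-\bar g)$ to its logarithm, with $|t|\le1$, raises the log likelihood by at
least $tT-Ct^2N$. Choose $t$ with the sign of $T$ and with $|t|$ a small
multiple of $r(N,N)$. The gain is then at least $cq(N)$. Almost surely this
happens for infinitely many $k$, and the gain eventually exceeds the penalty.
\end{proof}

\section{A maximal inequality over convex designs}\label{app:max}

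We first approximate standard designs by finite families of sets. Part (a) of
the next lemma is classical. For $d=3$ it says that the terms of the series in
(b) are bounded, and the point of (b) is that they are summable.

\begin{lemma}\label{lem:geom}
For $n\ge0$ there are families $\cT_n$ of bounded Borel sets, with
$\log\#\cT_n\le C2^n$, such that every standard design $D$ has the following
properties.
\begin{enumerate}
\item[(a)] There are $D^-,D^+\in\cT_n$ with $D^-\subset D\subset D^+$ and
$|D^+\setminus D^-|\le C2^{-2n/(d-1)}$.
\item[(b)] If $d=3$, then
$\sum_{n\ge0}\big(2^n\min_{E\in\cT_n}|D\triangle E|\big)^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to build families for (a) and (b) separately and take their union.
Rounding $\theta$ up or down to a multiple of $4^{-n}$ is harmless in both
parts, so we only approximate $W$.

(a) By \citet{Br76}, the convex compact subsets of a fixed ball can be covered
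by $\exp\{C\epsilon^{-(d-1)/2}\}$ Hausdorff balls of radius $\epsilon\le1$. To
cover the standard windows we may take the centres to be standard, at the cost
of changing $C$. If two standard windows $W$ and $W'$ are within distance
$\epsilon$, then $(1+2\epsilon)^{-1}W'\subset W\subset(1+2\epsilon)W'$. Take
$\epsilon=2^{-2n/(d-1)}$.

(b) \emph{Step 1: reduction to convex functions.} Cover $\R^3$ by the six cones
over the faces of $[-1,1]^3$. In the cone $\{t(y,1):y\in[-1,1]^2,\,t\ge0\}$, the
window is $\{t\le1/F(y)\}$, where
\[
F(y)=\inf\{s>0:(y,1)\in sW\}.
\]
The function $F$ is convex and $2$-Lipschitz on $\R^2$, with $F\ge1/6$ and
$F(0)\le2$. Replacing $F$ by $\max(\tilde F,1/6)$ changes this part of the
window by a set of volume at most $C\|F-\tilde F\|_1$, where the norm is that of
$L^1([-1,1]^2)$.

It is therefore enough to find sets of functions $\mathcal U_n$, with
$\log\#\mathcal U_n\le C4^n$, such that every such $F$ satisfies
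\begin{equation}\label{eq:goal}
\sum_{n\ge0}\Big(4^n\min_{\tilde F\in\mathcal U_n}\|F-\tilde F\|_1\Big)^2\le C.
\end{equation}
We then build $\cT_n$ from $\mathcal U_{\lfloor n/2\rfloor}$.

\emph{Step 2: an inequality for positive measures.} Let $\mu$ be a positive
measure of mass at most $C$ on a fixed square $[-R,R)^2$, with $R$ an integer.
For $i\ge0$, let $M_i$ be the function equal to $4^i\mu(Q)$ on each half-open
dyadic square $Q$ of side $2^{-i}$. Put $\Delta_0=M_0$,
$\Delta_i=M_i-M_{i-1}$ and $\gamma_i=\int|\Delta_i|^{4/5}$. We claim that
\begin{equation}\label{eq:mart}
\sum_{i\ge0}\gamma_i^{5/2}\le C .
\end{equation}
For $a>0$ and $0\le b\le4a$,
\[
\sqrt a+\frac{b-a}{2\sqrt a}-\sqrt b
=\frac{(b-a)^2}{2\sqrt a\,(\sqrt a+\sqrt b)^2}\ge\frac{(b-a)^2}{18a^{3/2}}.
\]
Apply this with $a=M_{i-1}$ and $b=M_i$, and integrate over $\{M_{i-1}>0\}$.
Outside this set $M_i=0$, and the linear term integrates to zero. Together with
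H\"older's inequality, this gives
\[
\gamma_i^{5/2}\le\Big(\int M_{i-1}\Big)^{3/2}\int\frac{\Delta_i^2}{M_{i-1}^{3/2}}
\le C\Big(\int M_{i-1}^{1/2}-\int M_i^{1/2}\Big),\qquad i\ge1.
\]
The right side telescopes and $M_0$ is bounded, which proves \eqref{eq:mart}.

\emph{Step 3: wavelet coefficients.} Take compactly supported orthonormal
wavelets of class $C^2$ with at least three vanishing moments \citep{Da88}, and
the associated tensor product basis of $L^2(\R^2)$. On $[-1,1]^2$, $F$ is the
sum of boundedly many scaling functions with bounded coefficients and of three
series of the form
\[
\sum_{j\ge0}4^{-j}\sum_kc_{jk}\,\psi(2^jy-k),\qquad
c_{jk}=16^j\int F(y)\psi(2^jy-k)\dd y .
\]
At level $j$ only $C4^j$ indices $k$ occur, and all supports lie inside a fixed
square $(-R,R)^2$. Rounding the scaling coefficients to multiples of $8^{-n}$ is
harmless for \eqref{eq:goal}. We may treat the three series separately.

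Because of the vanishing moments, $\psi=\partial_l^2\chi$ for some
$l\in\{1,2\}$, where $\chi$ is $C^2$, compactly supported and of integral zero.
Since $F$ is convex and Lipschitz, $\mu=\partial_l^2F$ is a positive measure of
bounded mass on $[-R,R)^2$. Integration by parts and the continuity of $\chi$
give
\[
c_{jk}=4^j\int\chi(2^jy-k)\,\mu(\mathrm dy)=\sum_{i\ge0}c_{jk}^{(i)},\qquad
c_{jk}^{(i)}=4^j\int\chi(2^jy-k)\Delta_i(y)\dd y .
\]
Write $\Delta_i(Q)$ for the value of $\Delta_i$ on a square $Q$ of level $i$, so
that $\sum_Q|\Delta_i(Q)|^{4/5}=4^i\gamma_i$. We use repeatedly that
$t\mapsto t^{4/5}$ is subadditive.

Suppose that $i>j$. On each square of level $i-1$, $\Delta_i$ has mean zero and
$\chi(2^j\cdot-k)$ oscillates by at most $C2^{j-i}$. Hence
$|c_{jk}^{(i)}|\le C8^{j-i}\sum_Q|\Delta_i(Q)|$, where the sum is over the level
$i$ squares within distance $C2^{-j}$ of $2^{-j}k$. Each $Q$ occurs for
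boundedly many $k$, so
\[
4^{-j}\sum_k|c_{jk}^{(i)}|^{4/5}\le C\,8^{4(j-i)/5}\,4^{i-j}\gamma_i
=C2^{-2(i-j)/5}\gamma_i .
\]

Suppose that $i\le j$. Enclose the support of $\chi(2^j\cdot-k)$ in a square of
side $C2^{-j}$. If this square lies in the interior of a single square of level
$i$, then $c_{jk}^{(i)}=0$. Hence $|c_{jk}^{(i)}|\le C\sum_Q|\Delta_i(Q)|$,
where the sum is now over the level $i$ squares whose boundary meets the
enclosing square. Each $Q$ occurs for at most $C2^{j-i}$ values of $k$, so
\[
4^{-j}\sum_k|c_{jk}^{(i)}|^{4/5}\le C2^{i-j}\gamma_i .
\]

Put $a_j=(4^{-j}\sum_k|c_{jk}|^{4/5})^{5/4}$. We have shown that
$a_j^{4/5}\le C\sum_i2^{-2|i-j|/5}\gamma_i$. Young's convolution inequality in
$\ell^{5/2}$ and \eqref{eq:mart} give $\sum_ja_j^2\le C$.

\emph{Step 4: rounding the coefficients.} We use a level-dependent precision, as
in the coding of smoothness classes by \citet{BS67} and \citet{BM00}. Let
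$\bar a_n$ be the smallest integer power of two that is at least
$\max(2^{-n},\sup_j2^{-|j-n|/4}a_j)$. Then $\sum_n\bar a_n^2\le C$, and
$\bar a_n$ has at most $C(n+1)$ possible values. Put
\[
t_j=\bar a_n2^{3(j-n)}\quad(j\le n),\qquad t_j=\bar a_n2^{6(j-n)}\quad(j>n).
\]
Replace $c_{jk}$ by $t_jn_{jk}$, where the integer $n_{jk}$ is $c_{jk}/t_j$
rounded towards zero. The $L^1$ error at level $j$ is at most
\[
C16^{-j}\sum_k\min(|c_{jk}|,t_j)\le C4^{-j}\min\big(t_j,\,a_j^{4/5}t_j^{1/5}\big)
\le C4^{-n}\bar a_n2^{-3|j-n|/5}.
\]
In the last step we use the first term of the minimum for $j\le n$ and the
second for $j>n$. The total error is at most $C4^{-n}\bar a_n$, as
\eqref{eq:goal} requires.

It remains to count the approximants. For $s>0$,
\[
\log\sum_{m\in\mathbb Z}\exp(-s|m|^{4/5})\le\log(1+Cs^{-5/4})\le C/s .
\]
The number of vectors in $\mathbb Z^P$ with $\sum_k|n_k|^{4/5}\le U$ is
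therefore at most $\exp(sU+CP/s)$. With $s=(P/U)^{1/2}$ this is
$\exp\{C(PU)^{1/2}\}$. At level $j$ we have $P\le C4^j$ and may take
$U=4^j(2^{|j-n|/4}\bar a_n/t_j)^{4/5}$, which does not depend on $F$. Then
\[
(PU)^{1/2}\le C4^n2^{-3|j-n|/10}.
\]
Summing over $j$, and allowing for the value of $\bar a_n$, we obtain
$\log\#\mathcal U_n\le C4^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
\emph{Step 1: one layer.} Fix $k$ with $m_k>0$, and transport all sets and
functions by $\mathcal A^{-1}$. Write $\zeta$ for $\xi_k/b_k$ in the new
coordinates, and put $N=m_kJ$ and $V=m_kv$. Then $\zeta$ is a positive random
measure minus its mean, and the mean has density at most $N$. For $|f|\le1$, A3
and Chernoff's bound give
\begin{equation}\label{eq:bern}
\PP\Big\{|\zeta(f)|>2\Big(xN\int f^2\Big)^{1/2}+2x\Big\}\le2\exp(-x).
\end{equation}
Positivity gives
\begin{equation}\label{eq:pos}
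|\zeta(f)|\le\zeta(\one_E)+2N|E|\qquad\text{whenever }|f|\le\one_E .
\end{equation}
We show that, with probability at least $1-\exp(-x)$,
\begin{equation}\label{eq:layer}
|\zeta\{g(\one_D-\one_{D_0})\}|\le C\{\Psi(N,V)+(Vx)^{1/2}+x\log(2+N)\}
\end{equation}
for all standard $D$ with $N\int_{D\triangle D_0}g^2\le V$.

If $N\le1$, this follows from \eqref{eq:bern} and \eqref{eq:pos} with
$E=\Omega$. Let $N>1$. We may assume that $V\ge N^\kappa$, since raising $V$ to
this value changes the right side of \eqref{eq:layer} by at most a constant
factor.

Put $\epsilon_n=N2^{-2n/(d-1)}$. Let $n_0$ be the first $n\ge0$ with
$\epsilon_n\le V$, and let $n_1$ be the first with $2^n\ge N^\kappa$. Then
$\epsilon_{n_1}\le N^\kappa$, $2^{n_1}\le2N^\kappa$ and $n_0\le n_1$. Set
$\cT_{-1}=\emptyset$. By \eqref{eq:bern} and a union bound, with probability at
least $1-\exp(-x)$,
\begin{equation}\label{eq:links}
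|\zeta\{f(\one_E-\one_{E'})\}|
\le C\Big\{(x+2^n)N\int_{E\triangle E'}f^2\Big\}^{1/2}+C(x+2^n)
\end{equation}
for $f\in\{g,1\}$, all $n\ge0$ and all $E,E'\in\cT_n\cup\cT_{n-1}\cup\{D_0\}$.

Given $D$, let $E_n\in\cT_n$ minimize $|D\triangle E_n|$, and put
$\sigma_n=N|D\triangle E_n|\le C\epsilon_n$. Let $D^\pm\in\cT_{n_1}$ be as in
Lemma~\ref{lem:geom}(a). Follow the chain
\[
D_0,\ E_{n_0},\ E_{n_0+1},\ \dots,\ E_{n_1},\ D^-,\ D .
\]
By \eqref{eq:links}, and by \eqref{eq:pos} with $E=D^+\setminus D^-$, the last
two links contribute at most $C(N^\kappa+x)$. For the first link,
$N\int_{E_{n_0}\triangle D_0}g^2\le CV$. Moreover
$V2^{n_0}\le V+4\epsilon_{n_0}2^{n_0}$, by the minimality of $n_0$. Since
$\sum_{n\ge n_0}\epsilon_n^{1/2}\le CV^{1/2}$, the whole chain contributes at
most a constant times
\[
(2^{n_0}\epsilon_{n_0})^{1/2}+\sum_{n=n_0}^{n_1}(2^n\sigma_n)^{1/2}
+N^\kappa+(Vx)^{1/2}+x\log(2+N).
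\]
We bound the first two terms by $C\Psi(N,V)$.

If $d=2$, the numbers $(2^n\epsilon_n)^{1/2}=(N\epsilon_n)^{1/4}$ decrease
geometrically, and the one at $n_0$ is at most $(NV)^{1/4}$. If $d\ge4$, the
numbers $(2^n\epsilon_n)^{1/2}$ increase geometrically, and the one at $n_1$ is
at most $2N^\kappa$. If $d=3$, then $2^n\epsilon_n=N$ and
$n_1-n_0\le\log_2(2V/N^{1/2})$. H\"older's inequality and
Lemma~\ref{lem:geom}(b) give
\[
\sum_{n=n_0}^{n_1}(2^n\sigma_n)^{1/2}
\le N^{1/2}(n_1-n_0+1)^{3/4}\Big\{\sum_n(2^n|D\triangle E_n|)^2\Big\}^{1/4}
\le C\Psi(N,V).
\]
This proves \eqref{eq:layer}.

\emph{Step 2: summing the layers.} For the layers with $2^k\le J^{1/5}$, use
\eqref{eq:layer} with $x+k+1$ in place of $x$. The exceptional probabilities sum
to at most $\exp(-x)$. The $m_k$ are bounded, so
$\Psi(m_kJ,m_kv)\le Cm_k^{1/3}\Psi(J,v)$. By A3,
$\sum_k(k+1)b_km_k^{1/3}<\infty$. After multiplication by $b_k$, the bounds
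therefore add up to at most
\[
C\{\Psi(J,v)+(vx)^{1/2}+xJ^{1/5}(\log J)^2\}.
\]
The expected total number of points of the remaining layers in
$\mathcal A(\Omega)$ is at most $CJ\sum_{2^k>J^{1/5}}b_km_k$. This is at most
$C$, and at most $C_\alpha J^{-\alpha}$ for every $\alpha$. Outside an event of
that probability these layers have no point in $\mathcal A(\Omega)$, and they
contribute at most $C$.
\end{proof}

\end{document}
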